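\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{mathrsfs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}[thm]{Proposition}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\begin{center}
{\Large \textbf{A short proof of asymptotic normality for a generalized maximum mean discrepancy estimator}}

\bigskip

Claude. Autonomous unpublished manuscript

\bigskip
\end{center}

\noindent\textbf{Abstract.} We give a short proof of the theorem of Balogoun, Nkiet and Ogouyandjou on the asymptotic normality of their weighted estimator of the generalized maximum mean discrepancy. The weights are viewed as adding a small perturbation to the empirical mean embeddings. Expanding one square then leaves a sum of bounded independent real random variables. The proof is self-contained, and treats the null hypothesis, the alternative and the case of a zero limiting variance together.

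\bigskip

\noindent\textbf{AMS subject classifications: }62E20, 46E22.

\noindent\textbf{Key words:} Central limit theorem; Kernel mean embedding; Generalized maximum mean discrepancy.

\section{Introduction}

\noindent The maximum mean discrepancy (MMD) of Gretton et al.\ (2007, 2012) compares two distributions through their embeddings in a reproducing kernel Hilbert space. When the distributions coincide, its usual estimators have a non-normal limit that depends on unknown eigenvalues. Ahmad (1993) showed that such degenerate statistics can be made asymptotically normal by inserting deterministic weights, and Makigusa and Naito (2020) applied this device to the one-sample MMD. Balogoun et al.\ (2021) then applied it to the generalized maximum mean discrepancy (GMMD) of several distributions, defined in Balogoun et al.\ (2018), and obtained a normal limit whether or not the distributions are equal. Their proof isolates and bounds five remainder terms, rearranges four double sums, and applies Lindeberg's theorem to each sample, referring to Makigusa and Naito (2020) for Lindeberg's condition. We know of no other proof of their theorem. The closest later argument that we know, given by Manfoumbi Djonguet et al.\ (2022) for an independence criterion, follows the same scheme and also uses the central limit theorem in Hilbert space.

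This note gives a simpler proof under the same assumptions. We write the weighted empirical embedding as the ordinary one plus a vector of order $n^{-1/2}$, which lets us keep each squared distance in one piece. There is then a single remainder, controlled by one second moment computation. The linear term is a sum of bounded independent real variables, whose characteristic function is estimated directly. Neither Lindeberg's theorem nor a limit theorem in Hilbert space is needed.

The ingredients are classical. Linearization is the idea behind the delta method (see van der Vaart (1998)), and the linear term we reach is that of Balogoun et al.\ (2021), written differently. The second moment identity for weighted means is also used in Lemma 1 of Manfoumbi Djonguet et al.\ (2022). Our Lemma \ref{lem1} is the bounded case of Lyapunov's theorem, with its textbook proof. Section 2 fixes the notation, Section 3 states the theorem and an extension to unbounded kernels, and Section 4 contains the proofs.

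\section{The generalized maximum mean discrepancy}

\noindent Let $\mathcal{X}$ be a metric space, and let $\mathcal{H}$ be a Hilbert space of real functions on $\mathcal{X}$ with measurable reproducing kernel $K$, inner product $\langle\cdot,\cdot\rangle$ and norm $\Vert\cdot\Vert$. The kernel is taken to be bounded:

\bigskip

\noindent $(\mathscr{A}_1):$ $\Vert K\Vert_\infty:=\sup_{x,y\in\mathcal{X}}K(x,y)<+\infty$.

\bigskip

\noindent Thus $\Vert K(x,\cdot)\Vert^2=K(x,x)\leq\Vert K\Vert_\infty$. Consider distributions $\mathbb{P}_1,\ldots,\mathbb{P}_s$ on $\mathcal{X}$, where $s\geq2$. The mean embedding of $\mathbb{P}_j$ is the vector $m_j\in\mathcal{H}$ characterized by
\begin{equation}\label{emb}
\int\langle K(x,\cdot)-m_j,h\rangle\,d\mathbb{P}_j(x)=0\qquad\textrm{for all }h\in\mathcal{H}.
\end{equation}
Below, $\sum_{j\neq\ell}$ is a sum over all ordered pairs $(j,\ell)$ of distinct elements of $\{1,\ldots,s\}$.

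\bigskip

\noindent\textbf{Definition 1} (Balogoun et al.\ (2018)). \textsl{For $\eta\in\,]0,1[^s$ with $\eta_1+\cdots+\eta_s=1$, set}
\[
\textrm{GMMD}^2(\mathbb{P}_1,\ldots,\mathbb{P}_s;\eta)=\sum_{j\neq\ell}\eta_\ell\,\Vert m_j-m_\ell\Vert^2.
\]

\section{The weighted estimator and its asymptotic normality}

\noindent The data are $s$ mutually independent samples, the $j$-th of which consists of i.i.d.\ observations $X_1^{(j)},\ldots,X_{n_j}^{(j)}$ with distribution $\mathbb{P}_j$. Write $n=n_1+\cdots+n_s$, $\pi_j=n_j/n$ and $\widehat{m}_j=n_j^{-1}\sum_{i=1}^{n_j}K(X_i^{(j)},\cdot)$. Limits are taken as $\min_j n_j\rightarrow+\infty$, subject to:

\bigskip

\noindent $(\mathscr{A}_2):$ $\sqrt{n}\,(\pi_j-\rho_j)\rightarrow0$ for each $j$, where $\rho=(\rho_1,\ldots,\rho_s)\in\,]0,1[^s$.

\bigskip

\noindent In particular $\sum_j\rho_j=1$. The quantity to be estimated is $\mathscr{T}=\textrm{GMMD}^2(\mathbb{P}_1,\ldots,\mathbb{P}_s;\rho)$. Fix $\gamma\in\,]0,1]$ and nonnegative weights $k_{i,r}(\gamma)$, $1\leq i\leq r$, such that, for some constants $\tau$, $c_k$ and $k^2(\gamma)$:

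\bigskip

\noindent $(\mathscr{A}_3):$ $\left\vert\sum_{i=1}^{r}k_{i,r}(\gamma)-r\right\vert\leq\tau$ for all large $r$;

\medskip

\noindent $(\mathscr{A}_4):$ $k_{i,r}(\gamma)<c_k$ for all $i$ and $r$;

\medskip

\noindent $(\mathscr{A}_5):$ $r^{-1}\sum_{i=1}^{r}k_{i,r}^2(\gamma)\rightarrow k^2(\gamma)>1$ as $r\rightarrow+\infty$.

\bigskip

\noindent The weights $1+(-1)^i\gamma$ of Ahmad (1993) meet these conditions. The estimator of Balogoun et al.\ (2021) is $\widehat{\mathscr{T}}_{n,\gamma}=\sum_{j\neq\ell}\pi_\ell\,\widehat{\Gamma}_{j,\ell}$, where
\[
\widehat{\Gamma}_{j,\ell}=\Vert\widehat{m}_j\Vert^2+\Vert\widehat{m}_\ell\Vert^2-\frac{2}{n_j}\sum_{i=1}^{n_j}k_{i,n_j}(\gamma)\,\langle K(X_i^{(j)},\cdot),\widehat{m}_\ell\rangle.
\]
To state their theorem, let $m=\sum_j\rho_jm_j$, $\mu=\sum_jm_j$ and
\begin{align*}
u_j&=(1-2\rho_j+s\rho_j)m_j+\rho_j(m_j-\mu), & \mathcal{U}_j(x)&=\langle K(x,\cdot)-m_j,u_j\rangle,\\
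v_j&=m-\rho_jm_j, & \mathcal{V}_j(x)&=\langle K(x,\cdot)-m_j,v_j\rangle.
\end{align*}
We write $\Var_j$ and $\Cov_j$ for variance and covariance under $\mathbb{P}_j$, and $\stackrel{\mathscr{D}}{\rightarrow}$ for convergence in distribution. As usual, $\mathcal{N}(0,0)$ is the point mass at $0$.

\begin{thm}[Balogoun et al.\ (2021)]\label{t1}
Under $(\mathscr{A}_1)$--$(\mathscr{A}_5)$,
\[
\sqrt{n}\,\big(\widehat{\mathscr{T}}_{n,\gamma}-\mathscr{T}\big)\stackrel{\mathscr{D}}{\rightarrow}\mathcal{N}(0,\sigma_\gamma^2),\qquad\sigma_\gamma^2=\sum_{j=1}^s4\rho_j^{-1}\sigma_j^2(\gamma),
\]
where $\sigma_j^2(\gamma)=\Var_j(\mathcal{U}_j)+k^2(\gamma)\Var_j(\mathcal{V}_j)-2\Cov_j(\mathcal{U}_j,\mathcal{V}_j)$.
\end{thm}

\noindent\textbf{Remark 1.} In terms of $\mathcal{W}_j=\mathcal{U}_j-\mathcal{V}_j$, the last formula reads
\begin{equation}\label{split}
\sigma_j^2(\gamma)=\Var_j(\mathcal{W}_j)+\big(k^2(\gamma)-1\big)\Var_j(\mathcal{V}_j).
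\end{equation}
This is the form that the proof produces: the first term comes from the unweighted estimator and the second from the weights. If $\mathbb{P}_1=\cdots=\mathbb{P}_s$, then $u_j=v_j=(1-\rho_j)m$, so that
\[
\sigma_\gamma^2=4\big(k^2(\gamma)-1\big)\,\nu^2\sum_{j=1}^s\rho_j^{-1}(1-\rho_j)^2,\qquad\nu^2=\Var\big(m(X_1^{(1)})\big).
\]
(In the arXiv version of Balogoun et al.\ (2021), Remark 1 and Proposition 2 carry a superfluous second factor $4$.) The variance can vanish. For example, the function $m$ is constant when $K(x,y)=e^{\cos(x-y)}$ and the common distribution is uniform on the circle.

\bigskip

\noindent If one is willing to quote the Lindeberg--Feller theorem, the same argument gives a little more.

\begin{prop}\label{pro}
Theorem \ref{t1} remains true when $(\mathscr{A}_1)$ is weakened to $\int K(x,x)\,d\mathbb{P}_j(x)<+\infty$ for each $j$, and $(\mathscr{A}_3)$ to $\sum_{i=1}^rk_{i,r}(\gamma)-r=o(\sqrt{r})$.
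\end{prop}

\section{Proofs}

\subsection{Preliminary result}

\begin{lem}\label{lem1}
For each $n$, let $S_n$ be a sum of $n$ independent centered real random variables, each bounded in absolute value by $C/\sqrt{n}$, where $C$ is a constant. If $\Var(S_n)\rightarrow\sigma^2\geq0$, then $S_n\stackrel{\mathscr{D}}{\rightarrow}\mathcal{N}(0,\sigma^2)$.
\end{lem}

\noindent\textit{Proof.} Fix $t\in\mathbb{R}$. By Taylor's formula, uniformly over the summands $Z$,
\[
\mathbb{E}\,e^{\mathrm{i}tZ}=1-\tfrac12t^2\Var(Z)+O(n^{-3/2})=e^{-t^2\Var(Z)/2}+O(n^{-3/2}).
\]
Complex numbers of modulus at most $1$ satisfy $\vert\prod z_p-\prod z_p'\vert\leq\sum\vert z_p-z_p'\vert$. Hence $\mathbb{E}\,e^{\mathrm{i}tS_n}=e^{-t^2\Var(S_n)/2}+O(n^{-1/2})\rightarrow e^{-t^2\sigma^2/2}$, and L\'evy's continuity theorem applies.\hfill$\square$

\subsection{Proof of Theorem \ref{t1}}

\noindent Put $\xi_{i,j}=K(X_i^{(j)},\cdot)-m_j$ and $a_{i,j}=k_{i,n_j}(\gamma)-1$, and consider the averages
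\[
e_j=\frac{1}{n_j}\sum_{i=1}^{n_j}\xi_{i,j}=\widehat{m}_j-m_j,\qquad
d_j=\frac{1}{n_j}\sum_{i=1}^{n_j}a_{i,j}\,\xi_{i,j},\qquad
\overline{a}_j=\frac{1}{n_j}\sum_{i=1}^{n_j}a_{i,j}.
\]
By the assumptions, the $\xi_{i,j}$ and $a_{i,j}$ are uniformly bounded, $\overline{a}_j=O(n^{-1})$, and $n_j^{-1}\sum_ia_{i,j}^2\rightarrow k^2(\gamma)-1$. Independence and (\ref{emb}) give $\mathbb{E}\langle\xi_{i,j},\xi_{p,j}\rangle=0$ for $i\neq p$, so
\begin{equation}\label{mom}
\mathbb{E}\Vert e_j\Vert^2+\mathbb{E}\Vert d_j\Vert^2=\frac{1}{n_j^2}\sum_{i=1}^{n_j}(1+a_{i,j}^2)\,\mathbb{E}\Vert\xi_{1,j}\Vert^2=O(n^{-1}).
\end{equation}
By Markov's inequality, $\Vert e_j\Vert$ and $\Vert d_j\Vert$ are $O_P(n^{-1/2})$.

The weighted mean $n_j^{-1}\sum_ik_{i,n_j}(\gamma)K(X_i^{(j)},\cdot)$ equals $\widehat{m}_j+d_j+\overline{a}_jm_j$. Therefore
\begin{align}
\widehat{\Gamma}_{j,\ell}&=\Vert\widehat{m}_j-\widehat{m}_\ell\Vert^2-2\langle d_j+\overline{a}_jm_j,\widehat{m}_\ell\rangle\nonumber\\
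&=\Vert m_j-m_\ell\Vert^2+2\langle e_j-e_\ell,m_j-m_\ell\rangle-2\langle d_j,m_\ell\rangle+R_{j,\ell},\label{exp}
\end{align}
where, by the Cauchy--Schwarz inequality,
\[
R_{j,\ell}=\Vert e_j-e_\ell\Vert^2-2\langle d_j,e_\ell\rangle-2\overline{a}_j\langle m_j,m_\ell+e_\ell\rangle=O_P(n^{-1}).
\]
In particular $\widehat{\Gamma}_{j,\ell}=O_P(1)$, and $(\mathscr{A}_2)$ gives $\widehat{\mathscr{T}}_{n,\gamma}=\sum_{j\neq\ell}\rho_\ell\,\widehat{\Gamma}_{j,\ell}+o_P(n^{-1/2})$.

Insert (\ref{exp}) in this sum. The constant terms add up to $\mathscr{T}$. For fixed $j$, the vector paired with $-2d_j$ is $\sum_{\ell:\,\ell\neq j}\rho_\ell m_\ell=v_j$. The vector paired with $2e_j$, collected from the pairs $(j,\ell)$ and $(\ell,j)$, is
\[
\sum_{\ell=1}^s(\rho_\ell+\rho_j)(m_j-m_\ell)=(1+s\rho_j)m_j-m-\rho_j\mu=u_j-v_j.
\]
Consequently,
\begin{equation}\label{lin}
\sqrt{n}\,\big(\widehat{\mathscr{T}}_{n,\gamma}-\mathscr{T}\big)=S_n+o_P(1),
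\end{equation}
where
\begin{align*}
S_n&=2\sqrt{n}\sum_{j=1}^s\big\{\langle e_j,u_j-v_j\rangle-\langle d_j,v_j\rangle\big\}\\
&=\sum_{j=1}^s\sum_{i=1}^{n_j}\frac{2}{\pi_j\sqrt{n}}\big\{\mathcal{W}_j(X_i^{(j)})-a_{i,j}\mathcal{V}_j(X_i^{(j)})\big\}.
\end{align*}
The $n$ terms of the last sum are independent, centered by (\ref{emb}), and uniformly $O(n^{-1/2})$. Moreover,
\begin{equation}\label{var}
\Var(S_n)=\sum_{j=1}^s\frac{4}{\pi_j}\bigg\{\Var_j(\mathcal{W}_j)-2\overline{a}_j\Cov_j(\mathcal{W}_j,\mathcal{V}_j)+\frac{1}{n_j}\sum_{i=1}^{n_j}a_{i,j}^2\Var_j(\mathcal{V}_j)\bigg\},
\end{equation}
which tends to $\sigma_\gamma^2$ by (\ref{split}). Lemma \ref{lem1} gives $S_n\stackrel{\mathscr{D}}{\rightarrow}\mathcal{N}(0,\sigma_\gamma^2)$, and the theorem follows from (\ref{lin}) and Slutsky's lemma.\hfill$\square$

\bigskip

\noindent\textbf{Remark 2.} Three points in the arXiv version of Balogoun et al.\ (2021) call for comment.

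(i) Their Lemma 1 bounds sums $\sum_ia_{i,j}c_i$, in which $c_i$ depends on $i$, by a multiple of $\vert\sum_ia_{i,j}\vert$. This step is not valid: for Ahmad's weights and even $n_j$, the bound is zero while the sum in general is not. The estimate of $d_j$ in (\ref{mom}) replaces it.

(ii) Their use of Lindeberg's theorem divides by a standard deviation, which can be zero by Remark 1. No such division occurs above.

(iii) They describe the independence of the samples in terms of pairs of observations, but their proof uses mutual independence, and the theorem needs it. Indeed, take $s=2$, $n_1=n_2$ and $K(x,y)=xy$ on $\{0,1\}$. Let the first sample consist of fair bits, and let one further fair coin decide whether the second sample is its copy or its complement. Each sample is i.i.d., so (\ref{lin}) holds, and the observations are pairwise independent. Here $\mathcal{W}_j=0$ and $\mathcal{V}_j(x)=(x-\frac12)/4$. Thus $S_n=0$ for the complement, while $S_n$ has a nondegenerate normal limit for the copy. The limit law has an atom of mass $\frac12$ and is not normal.

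\subsection{Proof of Proposition \ref{pro}}

\noindent The embeddings still exist and $\mathbb{E}\Vert\xi_{1,j}\Vert^2<+\infty$, so (\ref{mom}) holds. Now $\overline{a}_j=o(n^{-1/2})$, whence $R_{j,\ell}=o_P(n^{-1/2})$. Thus (\ref{lin}) and the limit of (\ref{var}) are unchanged. By the Lindeberg--Feller theorem (van der Vaart (1998), Proposition 2.27), Lemma \ref{lem1} remains true if the bound on the summands $Z$ is replaced by the condition that they are square integrable and $\sum_Z\mathbb{E}(Z^2\mathbf{1}_{\{\vert Z\vert>\varepsilon\}})\rightarrow0$ for every $\varepsilon>0$. The summand of $S_n$ with indices $(i,j)$ is at most $C\Vert\xi_{i,j}\Vert/\sqrt{n}$ in absolute value, for a constant $C$. The sum in this condition is therefore at most
\[
C^2\sum_{j=1}^s\mathbb{E}\Big(\Vert\xi_{1,j}\Vert^2\,\mathbf{1}_{\{C\Vert\xi_{1,j}\Vert>\varepsilon\sqrt{n}\}}\Big),
\]
which tends to $0$ by dominated convergence.\hfill$\square$

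\end{document}
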